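\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\TV}{TV}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Exact Minimax Density Estimation and Normal Inference under Myerson Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the density of private values from second-price auction bids when the value distribution is Myerson regular. For this problem, Xie (2023) proposed a Grenander-type estimator and obtained a Chernoff limit at the rate $n^{-1/3}$ in the interior of a compact support. We construct another estimator that needs no input besides the bids. Under a local condition slightly stronger than differentiability, it converges at the faster rate $n^{-1/3}(\log n)^{-1/6}$ to a centered normal law and supplies its own standard error. The same estimator attains the exact asymptotic minimax constant for uniform relative error, simultaneously for all H\"older exponents in $(0,1]$ and all H\"older constants. These results allow unbounded supports and extend into the upper tail, as far as the expected number of higher bids diverges. At every distribution in Xie's smooth model with a nondegenerate limit, the uniform error of the Grenander-type estimator is asymptotically at least $4^{1/3}$ times ours.

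\bigskip\noindent
{\bf Keywords:} Auctions, Shape restriction, Exact minimax constant, Adaptation, Asymptotic normality, Tail estimation.
\end{abstract}

\section{Introduction}

Reserve prices and optimal auctions depend on the density $f$ of the bidders' values. In a second-price auction the bids reveal the values, so $f$ can be estimated from an independent and identically distributed (iid) sample. Auction theory usually assumes that the distribution function $F$ is regular in the sense of \citet{myerson}, which amounts to convexity of $1/(1-F)$.

\citet{xie} turned this convexity into an estimator that requires no bandwidth. For a continuously differentiable density on a compact support, he showed that the error at an interior point, multiplied by $n^{1/3}$, converges to a multiple of Chernoff's distribution. He also proved a minimax lower bound of order $n^{-1/3}$. Three questions remain. First, that lower bound has the same order as the one without regularity. It does not say how much regularity is worth or whether the estimator uses it efficiently. Second, the limit law involves $f'$, which has to be estimated separately. Third, the results exclude the upper tail, where auctions with many bidders are decided.

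We address all three with one estimator, a max--min of asymmetric averages of the gaps between bids. Its pointwise limit is normal, with a rate faster than $n^{-1/3}$ and a standard error that is a by-product of the computation (Theorem~\ref{thm:normal}). Its uniform error attains the minimax risk, including the constant, on each class in a two-parameter family of H\"older classes (Theorems~\ref{thm:upper} and~\ref{thm:minimax}). The classes impose no differentiability and no bound on the density or the support. The point of evaluation may move into the tail as long as the expected number of bids above it diverges, however slowly. In the Lipschitz case, giving up regularity costs at least as much as discarding half of the sample. Finally, the Grenander-type estimator loses a factor of at least $4^{1/3}$ in uniform error (Theorem~\ref{thm:compare}), which corresponds to a factor of four in sample size.

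On the model itself, the closest work is \citet{xie}. In reliability theory, regular distributions are said to have an increasing odds rate, and \citet{lando} give consistent estimators under that restriction. Grenander-type estimators are well understood. Their pointwise limits are treated in general by \citet{westling} and \citet{cattaneo}. \citet{cator} shows that the monotone least squares estimator adapts in rate to the individual function, \citet{deng} construct pivotal intervals at the Grenander rate, and \citet{durot} find the limit law of the uniform error. The constant in Theorem~\ref{thm:compare}(ii) is the counterpart of the one in \citet{durot}. We show that it is not the best possible, and we attain the best one.

The paper also belongs to the literature on exact constants, begun for the supremum norm by \citet{korostelev} and \citet{donoho} and extended to densities by \citet{kn}. Those results assume a known smoothness class. In white noise without a shape restriction, not knowing the exponent inflates the constant \citep{lepski}. Under monotonicity, \citet{lowkang} study rate-adaptive estimation, \citet{duembgen} constructs optimal confidence bands, and \citet{cailow} and \citet{kwon} construct adaptive intervals from the modulus of continuity between two classes. We borrow several ideas. Our kernels have the shape that solves that modulus problem, a max--min of pairwise estimators is used by \citet{jn}, and max--min medians go back to \citet{rw}. Our lower bounds adapt the many-bump argument of \citet{korostelev} and the mixture argument used by \citet{ds}. The step that avoids any loss in the constant is the choice of the offset in (\ref{eq:T}) below.

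\section{The model and the estimator}

Bidders are symmetric, have independent private values, and bid truthfully in second-price auctions. We observe iid values $V_1,\dots,V_n$ from $F$, with order statistics $V_{(1)}<\dots<V_{(n)}$ and empirical distribution function $F_n$.

\begin{assumption}[Myerson regularity]\label{ass:reg}
$F$ is continuous, and $\Lambda\equiv1/(1-F)$ is convex on $\{F<1\}$.
\end{assumption}

We call such an $F$ regular. Let $\lambda$ be the left derivative of $\Lambda$. It is nondecreasing and positive on $\{0<F<1\}$. The density, hazard rate and virtual value are $f=\lambda/\Lambda^2$, $h=\lambda/\Lambda$ and $\varphi(v)=v-1/h(v)$. Wherever $\varphi$ is continuous and of bounded variation,
\begin{equation}\label{eq:ident}
d\log\lambda=h\,d\varphi,\qquad d\log\Lambda=h\,dv .
\end{equation}
Thus Assumption~\ref{ass:reg} expresses that $\varphi$ is nondecreasing; see also \citet{ewerhart}.

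Fix $\eta\in(0,1)$, which may be arbitrarily small and is not used by the estimator. For $\beta\in(0,1]$ and $L>0$, we measure smoothness at a point $v$ with $\eta\le F(v)<1$ as follows.

\begin{assumption}[$(\beta,L)$-smoothness at $v$]\label{ass:holder}
Whenever $|\log\Lambda(v')-\log\Lambda(v)|<\eta$,
\[
|\log\lambda(v')-\log\lambda(v)|\le L\,|\log\Lambda(v')-\log\Lambda(v)|^\beta .
\]
\end{assumption}

This condition does not depend on the unit of money. By (\ref{eq:ident}), $d\log\lambda/d\log\Lambda=\varphi'$, so $(1,L)$-smoothness corresponds to an $L$-Lipschitz virtual value. The uniform, exponential and Pareto (index $p\ge1$) distributions have $\varphi'=2$, $1$ and $1-1/p$.

The estimator of \citet{xie} is $\hat f_n=\hat\lambda_n(1-F_n)^2$, where $\hat\lambda_n$ is the left derivative of the greatest convex minorant of $\Lambda_n\equiv(1-F_n+1/n)^{-1}$. As in his proofs, we take the minorant over an interval $[a,b]$ inside the support.\footnote{With an unbounded support, the minorant over the whole sample range can be inconsistent. Let $F(v)=1-1/v$ for $v\ge1$, so that $\lambda=1$. The event $V_{(n)}>3n$ has limiting probability $1-e^{-1/3}$. On it, $\hat\lambda_n(v)\le n/(3n-v)$, because $0\le\Lambda_n\le n$.} His main theorem states that $n^{1/3}(\hat f_n(v)-f(v))\overset{d}{\to}C(v)Z$, where $Z$ has Chernoff's distribution and, in our notation,
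\[
C(v)=f(v)\left(\frac{4\varphi'(v)}{1-F(v)}\right)^{1/3}.
\]

Our estimator is built in three steps from the normalized gaps
\[
Y_k\equiv\frac{N_k^2}{n}\,(V_{(k+1)}-V_{(k)}),\qquad N_k\equiv n-k .
\]
Each $Y_k$ behaves like an exponential variable with mean $1/\lambda(V_{(k)})$. Below, an index is omitted if the corresponding term is undefined.

\paragraph{Step 1.} Fix a rank $1\le k\le n-2$ and two numbers $d_1,d_2\in(0,1)$, to be read as tolerances for underestimating and overestimating $\log\lambda$. Put
\[
\rho=\min\Big\{\frac13,\frac{-\log(d_1\wedge d_2)}{\log N_k}\Big\},\qquad
\alpha=\frac{\rho}{1-2\rho},\qquad
D=\Big(\frac{d_1^{-1/\rho}+d_2^{-1/\rho}}2\Big)^{-\rho},
\]
and, for $r=1,2$,
\[
\theta_r=\frac12\Big(\frac D{d_r}\Big)^{1/\rho},\qquad
m_r=\theta_r\Big(1+\frac1\alpha\Big)\frac{\log N_k}{D^2}.
\]
Then $\theta_1+\theta_2=1$ and $d_1\wedge d_2\le D\le2^{1/3}(d_1\wedge d_2)$. Let $W_j=(1-(|j|/m_1)^\alpha)_+$ for integers $j\le0$, let $W_j=(1-(j/m_2)^\alpha)_+$ for $j>0$, and let $w_j=W_j/\sum_lW_l$. Define
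\begin{equation}\label{eq:T}
T_k(d_1,d_2)\equiv-\log\Big(\sum_jw_jY_{k+j}\Big)+(1-\rho)D(\theta_1-\theta_2).
\end{equation}

\paragraph{Step 2.} With the grid $\mathcal D_k=\{N_k^{-1/2}(\log N_k)\,e^{j/\log N_k}:j=0,1,\dots\}\cap(0,1)$, set
\[
g_k\equiv\max_{d_1\in\mathcal D_k}\ \min_{d_2\in\mathcal D_k}T_k(d_1,d_2).
\]
Let $\hat d_k$ be the smallest $d_1$ that attains the maximum.

\paragraph{Step 3.} With $R_k=N_k/\log N_k$, set
\begin{equation}\label{eq:med}
\tilde g_k\equiv\max_{k-R_k\le i\le k}\ \min_{k\le j\le k+R_k}\med(g_i,\dots,g_j).
\end{equation}
The estimator is
\[
\tilde f_n(v)\equiv e^{\tilde g_K}(1-F_n(v))^2,\qquad K=nF_n(v),
\]
if $1\le K\le n-2$, and zero otherwise. It is equivariant under changes of location and scale, and it involves neither $\beta$ nor $L$.

The construction rests on the monotonicity of $\lambda$: upward bias can come only from the right of $v$, and downward bias only from the left. Suppose $d_2$ equals the minimax error for the true smoothness. The offset in (\ref{eq:T}) is chosen so that $T_k$ then overshoots by at most about $d_2$, \emph{whatever $d_1$ is}. The symmetric statement holds for $d_1$, and the max--min inherits both guarantees. Step~3 removes rare errors on stretches where $\lambda$ is nearly flat. As a result, we need a union bound only over the levels of $\lambda$. When $\beta<1$, there are far fewer levels than windows, and this lowers the constant.

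\section{Asymptotic properties}

The effective sample size at $v$ is $n_v\equiv n(1-F(v))$, the expected number of bids above $v$. Define
\[
\gamma\equiv\frac\beta{2\beta+1},\qquad
\delta(N)\equiv\Big(\frac L2\Big)^{1-2\gamma}\Big(\frac{\beta+1}{2\beta}\cdot\frac{\log N}N\Big)^{\gamma}.
\]
Take any sequences $\underline N\to\infty$ and $\overline N$ with $(1+\eta)\underline N\le\overline N\le(1-\eta)n$, and let
\[
A_n(F)\equiv\{v:\underline N\le n_v\le\overline N\}.
\]
This range can be a fixed interior interval. It can also run from the $\eta$-quantile up to the point above which only $\log\log n$ bids are expected. Let $\mathcal F_n(\beta,L)$ be the set of regular distributions that are $(\beta,L)$-smooth at every $v\in A_n(F)$. The loss of an estimator $\check f$ is
\[
\ell_n(\check f,v)\equiv\frac{\min\{1,|\check f(v)/f(v)-1|\}}{\delta(n_v)},\qquad
\ell_n(\check f)\equiv\sup_{v\in A_n(F)}\ell_n(\check f,v).
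\]

\subsection{Consistency and asymptotic distribution}

We begin with a deviation bound at one point.

\begin{lemma}\label{lem:dev}
For each $x>0$ there is $N_0=N_0(x,\beta,L,\eta)$ with the following property. If $F$ is regular and $(\beta,L)$-smooth at $v$, $F(v)\ge\eta$ and $n_v\ge N_0$, then
\[
\PP\big(\ell_n(\tilde f_n,v)>1+2x\big)\le n_v^{-\gamma(1+x)} .
\]
\end{lemma}

\begin{theorem}[Uniform error]\label{thm:upper}
For every $\beta\in(0,1]$, $L>0$ and $\varepsilon>0$,
\[
\sup_{F\in\mathcal F_n(\beta,L)}\PP_F\big(\ell_n(\tilde f_n)>1+\varepsilon\big)\to0,
\qquad
\limsup_{n\to\infty}\sup_{F\in\mathcal F_n(\beta,L)}\EE_F\,\ell_n(\tilde f_n)\le1 .
\]
\end{theorem}

For the limit law, $F$ and $v$ may depend on $n$, and we use a first-order expansion at $v$.

\begin{assumption}\label{ass:diff}
There is a constant $s>0$ such that, as $t=\log\Lambda(v')-\log\Lambda(v)\to0$,
\[
\log\lambda(v')-\log\lambda(v)=st+o\big(|t|/\sqrt{\log(1/|t|)}\big),\quad\text{uniformly in }n.
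\]
\end{assumption}

For fixed $F$ and $v$, this holds with $s=\varphi'(v)$ if $\varphi'(v)>0$ and $f(v+x)=f(v)+f'(v)x+o(|x|/\sqrt{\log(1/|x|)})$. H\"older continuity of $f'$ of any order gives such a remainder, although continuity of $f'$ alone does not. For the uniform, exponential and finite-mean Pareto distributions, the remainder in Assumption~\ref{ass:diff} is zero at every $v$.

\begin{theorem}[Asymptotic distribution]\label{thm:normal}
Let Assumptions~\ref{ass:reg} and~\ref{ass:diff} hold, with $F(v)\ge\eta$ and $n_v\to\infty$. Then
\[
n_v^{1/3}(\log n_v)^{1/6}\Big(\frac{\tilde f_n(v)}{f(v)}-1\Big)\overset d\to\mathcal N\Big(0,\frac23s^{2/3}\Big).
\]
Moreover, with $K=nF_n(v)$,
\[
\frac{\sqrt{(3/2)\log N_K}}{\hat d_K}\,\log\frac{\tilde f_n(v)}{f(v)}\overset d\to\mathcal N(0,1).
\]
\end{theorem}

At a fixed point, the first statement reads
\[
n^{1/3}(\log n)^{1/6}\big(\tilde f_n(v)-f(v)\big)\overset d\to\mathcal N\big(0,\tfrac23\,4^{-2/3}C(v)^2\big).
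\]
Both $\frac234^{-2/3}$ and the variance of $Z$ are about $0.26$. The asymptotic variance is therefore smaller than that of $\hat f_n(v)$ by a factor of about $(\log n)^{1/3}$. The second statement gives the confidence interval $\tilde f_n(v)\exp\{\pm z\hat d_K/\sqrt{1.5\log N_K}\}$, where $z$ is a normal quantile. Its length is $o_p(n^{-1/3})$, and it needs no estimate of $f'$. A kernel estimator with a suitable bandwidth also has this rate. Here it is achieved by an estimator that is at the same time exactly minimax on every rougher class, as we show next.

\subsection{Minimax optimality}

The constant $1$ in Theorem~\ref{thm:upper} cannot be lowered, even by an estimator that knows $\beta$, $L$, $\underline N$ and $\overline N$. Infima below are over all estimators.

\begin{theorem}[Exact minimax constant]\label{thm:minimax}
Let $\beta\in(0,1]$, $L>0$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
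\item We have $\inf_{\check f}\sup_{F\in\mathcal F_n(\beta,L)}\PP_F(\ell_n(\check f)>1-\varepsilon)\to1$. Consequently,
\[
\lim_{n\to\infty}\inf_{\check f}\sup_{F\in\mathcal F_n(\beta,L)}\EE_F\,\ell_n(\check f)
=\lim_{n\to\infty}\sup_{F\in\mathcal F_n(\beta,L)}\EE_F\,\ell_n(\tilde f_n)=1 .
\]
\item Fix $v>0$, and take suprema over the $F\in\mathcal F_n(\beta,L)$ with $v\in A_n(F)$. Then
\[
\sup_Fn_v^\gamma\,\PP_F\big(\ell_n(\tilde f_n,v)>1+\varepsilon\big)\to0,\qquad
\inf_{\check f}\sup_Fn_v^\gamma\,\PP_F\big(\ell_n(\check f,v)>1-\varepsilon\big)\to\infty .
\]
\item Suppose regularity is dropped from the definition of $\mathcal F_n(\beta,L)$, with $\lambda=f\Lambda^2$ in Assumption~\ref{ass:holder}. Then the lower limit of the minimax risk is at least $(2^{1/\beta}/\beta)^\gamma$.
\end{enumerate}
\end{theorem}

Since $\underline N$ and $\overline N$ are arbitrary, part (i) shows that $\tilde f_n$ is exactly optimal at each depth of the tail separately. Part (ii) is a pointwise version with the exact constant, at the error probability $n_v^{-\gamma}$. Part (iii) shows that regularity is worth a factor of at least $2^{1/\beta}/\beta$ in sample size.

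Our last result compares the two estimators at a fixed distribution, under the assumptions of \citet{xie}. Put $r_n=(\log n/n)^{1/3}$. Consider sequences of regular distributions $F^{(n)}$ that have the hazard rate of $F$ outside $[a,b]$, and whose virtual values on $[a,b]$ have bounded Lipschitz constants and converge uniformly to $\varphi$. Call $\check f_n$ \emph{stable} if $\check f_n(v_n)-f^{(n)}(v_n)=o_p(r_n)$ under $F^{(n)}$, for every such sequence and every $v_n\to v_0\in(a,b)$.

\begin{theorem}[Comparison]\label{thm:compare}
Let $F$ be regular, with $0<F(a)<F(b)<1$ and with $f$ continuously differentiable on a neighborhood of $[a,b]$. Let $\overline C=\max_{[a,b]}C(v)$.
\begin{enumerate}[label=(\roman*)]
\item $\sup_{[a,b]}|\tilde f_n-f|\le(\overline C/2+o_p(1))\,r_n$.
\item The estimator $\hat f_n$ is stable, and every stable estimator satisfies
\[
\sup_{[a,b]}|\check f_n-f|\ge\big(4^{1/3}\,\overline C/2-o_p(1)\big)\,r_n .
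\]
\end{enumerate}
\end{theorem}

The theorem also identifies the price of the improvement. If $\overline C>0$, no estimator satisfying (i) is stable: along some drifting sequences its pointwise error is of order $r_n$ rather than $n^{-1/3}$. In particular, Theorem~\ref{thm:normal} is not uniform over $\mathcal F_n(1,L)$, so it does not conflict with the pointwise lower bound of \citet{xie}.

\section{Conclusion}

Myerson regularity lowers the minimax constant for estimating the value density, and the lower constant can be attained without knowing the smoothness. The estimator that attains it also yields normal confidence intervals that are asymptotically shorter than those based on Chernoff's distribution, and it remains valid far into the upper tail. Our results are asymptotic. They do not cover the lower endpoint of the support or optimal rates for smoothness above one.

\appendix
\numberwithin{equation}{section}
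\numberwithin{lemma}{section}
\section{Technical proofs}

\subsection*{A local representation}

Fix a regular $F$ and a point $v$ with $u=F(v)\ge\eta$. Write $N=n_v$ and $K=nF_n(v)$. Limits are taken as $N\to\infty$. Remainders are uniform in $n$, $F$, $v$ and the indices considered, subject to the stated assumptions. A probability is called \emph{negligible} if it is $O(N^{-p})$ for every $p$.

Let $U_k=F(V_{(k)})$, $U_0=0$ and $U_{n+1}=1$. Given $K$, the points on the two sides of $u$ form independent uniform samples. We may therefore take iid standard exponential variables $\xi'$ and $(\xi_l)_{l\in\mathbb Z}$, independent of $K$, such that
\[
U_{K+l+1}-U_{K+l}=\begin{cases}u\xi_l/S_-,&-K\le l\le-1,\\(1-u)\xi_l/S_+,&1\le l\le n-K,\end{cases}
\]
$u-U_K=u\xi'/S_-$ and $U_{K+1}-u=(1-u)\xi_0/S_+$. Here $S_-=\xi'+\sum_{l=-K}^{-1}\xi_l$ and $S_+=\sum_{l=0}^{n-K}\xi_l$. Let $\Omega$ be the event on which
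\begin{gather}
|K-nu|\le\sqrt N\log N,\label{eq:K}\\
|S_--K-1|\le\sqrt{K+1}\log N,\quad|S_+-N_K-1|\le\sqrt{N_K+1}\log N,\quad\xi'\le\log^2N,\notag\\
\Big|\sum_{l=i}^j(\xi_l-1)\Big|\le\sqrt{j-i+1}\,\log N+\log^2N\quad\text{for }-N\le i\le j\le N.\label{eq:sums}
\end{gather}
Since $nu\ge\eta N$, Bernstein's inequality shows that $\PP(\Omega^c)$ is negligible. Whenever we condition on $K$, we assume (\ref{eq:K}).

Define $G_l$ by letting $\lambda(v)e^{G_l}$ be the slope of the chord of $\Lambda$ over $[V_{(K+l)},V_{(K+l+1)}]$. By convexity, this slope is nondecreasing in $l$ and lies between the values of $\lambda$ at the two endpoints. On $\Omega$, both $S_-/(nu)$ and $S_+/N$ equal $1+O(N^{-1/2}\log N)$. Hence, for $|l|\le6N/\log N$, we have $n(U_{K+l}-u)=l+O(\sqrt{|l|}\log N+\log^2N)$, and so
\begin{equation}\label{eq:t}
\log\Lambda(V_{(K+l)})-\log\Lambda(v)=\frac1N\Big\{l+O\Big(\sqrt{|l|}\log N+\log^2N+\frac{l^2}N\Big)\Big\}.
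\end{equation}
The increment of $\Lambda$ over $[V_{(k)},V_{(k+1)}]$ is $(U_{k+1}-U_k)/\{(1-U_k)(1-U_{k+1})\}$. Both $n(1-U_{K+l})$ and $N_{K+l}$ equal $N-l+O(\sqrt N\log N)$. For the same $l$ we thus obtain
\begin{equation}\label{eq:Y}
\lambda(v)Y_{K+l}=\{1+O(N^{-1/2}\log N)\}\,e^{-G_l}(\xi_l+\xi'\mathbf 1\{l=0\}).
\end{equation}

Now let $d\asymp(\log N/N)^\gamma$, and let $m=(1+1/\beta)\log N/(2d^2)$. We consider ranks $k=K+i$ with $|i|\le3N/\log N$, for which $\log N_k=\log N+o(1)$. Let $d^\circ$ be the smallest element of $\mathcal D_k$ that is at least $d$, so that $d^\circ=d\{1+O(1/\log N)\}$. Then
\begin{equation}\label{eq:sandwich}
\min_{d_2}T_k(d^\circ,d_2)\le g_k\le\max_{d_1}T_k(d_1,d^\circ).
\end{equation}
Only the $O(\log^2N)$ pairs that contain $d^\circ$ will be used. For these pairs,
\[
\rho\ge\gamma-O\Big(\frac{\log\log N}{\log N}\Big),\qquad D\le2^{1/3}d^\circ,\qquad d^{-2}\le M\equiv m_1+m_2\le\frac{(2+o(1))N}{\log N}.
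\]
In particular, no window is truncated, and (\ref{eq:Y}) applies throughout each window. If $d_2=d^\circ$, then
\begin{equation}\label{eq:m2}
m_2=\Big(1+\frac1\alpha\Big)\frac{\log N_k}{2d_2^2}\Big(\frac D{d_2}\Big)^{1/\alpha}\le3m,
\end{equation}
because $(D/d_2)^{1/\alpha}=(2\theta_2)^{1-2\rho}\le2$ and $\alpha\ge\beta-o(1)$.

We have $\int_0^1(1-x^\alpha)dx=\alpha/(\alpha+1)$ and $\int_0^1(1-x^\alpha)^2dx=2\rho\alpha/(\alpha+1)$. The one-sided sums of $W_j$ and $W_j^2$ differ by $O(1)$ from $m_r$ times these integrals. It follows that
\begin{equation}\label{eq:w}
\begin{gathered}
\max_jw_j\sim\frac{D^2}{\log N}\asymp\frac1M,\qquad\sum_jw_j^2\sim\frac{2\rho D^2}{\log N},\\
\sum_{j>0}w_j=\theta_2+o(1),\qquad\sum_{j>0}w_j(j/m_2)^\alpha=(1-2\rho)\theta_2+o(1).
\end{gathered}
\end{equation}
Put $X_i=X_i(d_1,d_2)=\sum_jw_j(\xi_{i+j}-1)$, with the weights of rank $K+i$. Bernstein's inequality bounds $\PP(|X_i|>z\mid K)$ by $2\exp\{-z^2/(2\sum w_j^2+2z\max w_j)\}$. For each fixed $y>0$, this gives
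\begin{equation}\label{eq:bern}
\PP(|X_i|>y\rho D\mid K)\le N^{-\gamma y^2/4+o(1)}.
\end{equation}

\begin{lemma}\label{lem:lin}
Consider a rank and a pair as above. Let $\Gamma_l$ be nondecreasing and $O(d)$ on the window $\{l=i+j:w_j>0\}$. On $\Omega$, if $G_l\le\Gamma_l$ on the window, then
\[
T_{K+i}(d_1,d_2)-\log\lambda(v)\le\sum_jw_j\Gamma_{i+j}-X_i+(1-\rho)D(\theta_1-\theta_2)+o(d/\log N).
\]
If $G_l\ge\Gamma_l$ on the window, the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $(a_j)$ vanish where $w_j=0$, and let $\TV(a)=\sum_j|a_{j+1}-a_j|$. Summation by parts and (\ref{eq:sums}) give $\sum a_j(\xi_{i+j}-1)=O(\TV(a)\sqrt M\log N)$. The weights are unimodal, so $\TV(w)=O(1/M)$ and $X_i=O(d\log N)$. For $a_j=w_j(e^{-\Gamma_{i+j}}-1)$ we have $\TV(a)=O(d/M)$. Therefore
\[
\sum_jw_je^{-\Gamma_{i+j}}(\xi_{i+j}+\xi'\mathbf 1\{i+j=0\})=1+X_i-\sum_jw_j\Gamma_{i+j}+O(d^2\log^2N).
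\]
Compare this with (\ref{eq:Y}) and take logarithms. The total remainder is $O(d^2\log^2N+N^{-1/2}\log N)$, which is $o(d/\log N)$ since $0<\gamma\le1/3$.
\end{proof}

\subsection*{Upper bounds and the limit law}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Take $d=\delta(N)$, so that $L(m/N)^\beta=2d$. Let $i\le0$ and $d_2=d^\circ$, and let $d_1$ be any grid point. On $\Omega$, monotonicity of $\lambda$, Assumption~\ref{ass:holder} and (\ref{eq:t}) give
\[
G_l\le\Gamma_l\equiv2d(l_+/m)^\beta+o(d)\quad\text{for }l\le3m,
\]
where the $o(d)$ term does not depend on $l$. We claim that
\begin{equation}\label{eq:bias}
\sum_jw_j\Gamma_{i+j}\le2d\sum_{j>0}w_j(j/m)^\beta+o(d)\le2(1-2\rho)\theta_2D+o(d).
\end{equation}
The first inequality holds because $i\le0$. For the second, there are two cases.

If $d_1<d/\log N$, then $\theta_2\le(d_1/d_2)^3\to0$, and the middle expression is $o(d)$ by (\ref{eq:m2}) and (\ref{eq:w}). If $d_1\ge d/\log N$, then $\rho\to\gamma$ and $\alpha\to\beta$. Hence $(j/m)^\beta=(j/m)^\alpha+o(1)$ for $0<j\le3m$, and $(m_2/m)^\alpha=(1+o(1))D/d$ by (\ref{eq:m2}). The last formula in (\ref{eq:w}) then gives (\ref{eq:bias}).

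The bias bound, a noise allowance of $2\rho D$, and the offset add up to
\begin{equation}\label{eq:key}
\begin{split}
2(1-2\rho)\theta_2D+2\rho D+(1-\rho)D(1-2\theta_2)&=D\{1-\rho(2\theta_2-1)\}\\
&\le D(2\theta_2)^{-\rho}=d_2 ,
\end{split}
\end{equation}
because the convex function $z^{-\rho}$ lies above its tangent at $z=1$.

Call $i$ \emph{bad} if $|X_i(d_1,d^\circ)|>(2+x)\rho D$ for some $d_1$. Suppose $\Omega$ occurs and $i$ is not bad. Since $\rho D\le d/2$ for large $N$, (\ref{eq:sandwich}), Lemma~\ref{lem:lin}, (\ref{eq:bias}) and (\ref{eq:key}) yield
\[
g_{K+i}-\log\lambda(v)\le d^\circ+x\rho D+o(d)\le(1+x)d .
\]
By (\ref{eq:bern}), each $i$ is bad with conditional probability at most $p_N=N^{-\gamma(1+x/2)^2+o(1)}$.

On $\Omega$, if $\med(g_{K-r},\dots,g_K)$ exceeds $\log\lambda(v)+(1+x)d$, then at least half of the indices $-r,\dots,0$ are bad. If $2^j\le r+1<2^{j+1}$, there are then at least $2^{j-1}$ bad indices in $(-2^{j+1},0]$. By Markov's inequality this has probability at most $4p_N$, and there are $O(\log N)$ values of $j$.

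For the lower deviation, take $i\ge0$, $d_1=d^\circ$ and $\Gamma_l=-2d((-l)_+/m)^\beta-o(d)$. Exchanging $d_1$ and $d_2$ reflects the weights and changes the sign of the offset, so the same computation applies. We conclude that, outside an event of probability $o(N^{-\gamma(1+x)})$, (\ref{eq:K}) holds and
\begin{equation}\label{eq:medbound}
\begin{aligned}
\med(g_{K-r},\dots,g_K)&\le\log\lambda(v)+(1+x)d,\\
\med(g_K,\dots,g_{K+r})&\ge\log\lambda(v)-(1+x)d
\end{aligned}
\qquad\text{for all }0\le r\le\frac{3N}{\log N}.
\end{equation}
Taking $j=K$, and then $i=K$, in (\ref{eq:med}) gives $|\tilde g_K-\log\lambda(v)|\le(1+x)d$. Finally, (\ref{eq:K}) gives $(1-F_n(v))/(1-F(v))=1+o(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cover $A_n(F)$ by the compact intervals $B_N=\{v\in A_n(F):N\le n_v\le2N\}$, where $N=2^p\underline N$ and $p\ge0$. On $B_N$, the functions $\log\Lambda$ and $\log\lambda$ are continuous and nondecreasing, and their total increase is bounded in terms of $L$ and $\eta$. We can therefore divide $B_N$ by at most $N^{\gamma+o(1)}$ points, including its endpoints, so that both functions increase by at most $\delta(N)/\log N$ between neighbors. With probability at least $1-N^{-\gamma x/2}$, (\ref{eq:K}) and (\ref{eq:medbound}) hold at all these points.

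On that event, let $v$ lie between neighbors $v'<v''$, and let $K'\le k\le K''$ be the three ranks. By (\ref{eq:K}), $K''-K'=o(N/\log N)$. So $j=K''$ and $i=K'$ are both admissible in (\ref{eq:med}), and (\ref{eq:medbound}) gives
\[
\log\lambda(v')-(1+x)\delta(n_{v'})\le\tilde g_k\le\log\lambda(v'')+(1+x)\delta(n_{v''}).
\]
By monotonicity and (\ref{eq:K}), also $(1-F_n(v))/(1-F(v))=1+o(\delta(N))$. Hence, for each $x>0$ and all large $N$,
\[
\PP\Big(\sup_{v\in B_N}\ell_n(\tilde f_n,v)>1+2x\Big)\le N^{-\gamma x/2}.
\]
The sum over $N=2^p\underline N$ tends to zero, which proves the first claim.

On $B_N$ the loss never exceeds $1/\delta(2N)=O(N^{1/3})$. Using the last display with $x$, and again with $2/\gamma$ in place of $x$, we get
\[
\EE_F\,\ell_n(\tilde f_n)\le1+2x+(1+4/\gamma)\,o(1)+\sum_{N=2^p\underline N}O(N^{-2/3})=1+2x+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
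Use the local representation with $\beta=1$ and $d=(s\log N/N)^{1/3}$. Then $m=\log N/d^2$ and $sm/N=d$. Put
\[
\sigma=m^{-1/2}=\frac d{\sqrt{\log N}},\qquad X^*=\frac1m\sum_j\Big(1-\frac{|j|}m\Big)_+(\xi_j-1).
\]
By Lindeberg's theorem, $X^*/\sigma\overset d\to\mathcal N(0,2/3)$. On $\Omega$, Assumption~\ref{ass:diff} and (\ref{eq:t}) give, for each fixed $H$,
\begin{equation}\label{eq:Glin}
G_l=dl/m+o(\sigma)\quad\text{uniformly in }|l|\le Hm .
\end{equation}
We bound $\Delta\equiv T_{K+i}(d_1,d^\circ)-\log\lambda(v)$ uniformly over $-3N/\log N\le i\le0$ and all $d_1$. For these pairs, $\rho-1/3$ and $\alpha-1$ are $O(\log\log N/\log N)$.

\emph{Distant indices and small $d_1$.} Apply (\ref{eq:bern}) with $y=6$ and a union bound. With probability tending to one, $|X_i|\le2D$ for all $i$ and $d_1$. The noise and the offset then contribute at most $3D\le3.9d$. By (\ref{eq:Glin}), (\ref{eq:m2}) and monotonicity of $G_l$, Lemma~\ref{lem:lin} applies with $\Gamma_l=d\max\{l/m,-6\}+o(\sigma)$.

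If $i<-9m$, the window lies to the left of $-6m$. If $d_1<\epsilon_0d$, the total weight on $-6m\le l\le3m$ is $O(\epsilon_0^2)$ by (\ref{eq:w}). Fix $\epsilon_0\in(0,1)$ so small that $\sum w_j\Gamma_{i+j}\le-5d$ in both cases. In both cases, then, $\Delta\le-d$.

\emph{The remaining indices and pairs.} Let $-9m\le i\le0$ and $d_1\ge\epsilon_0d$. Then $D\asymp d$, $M\asymp m$, and $\theta_2$ is bounded away from zero. We may take $\Gamma_l=dl/m+o(\sigma)$. Comparison with an integral gives $\sum_jjw_j=\frac{\alpha+1}{2(\alpha+2)}(m_2-m_1)+O(1)$. Also $(d/D)^3=(2\theta_2)^{-1}+O(\log\log N/\log N)$. Since $d\log\log N/\log N=o(\sigma)$, it follows that
\[
\frac dm\sum_jjw_j=\frac{2D}3\cdot\frac{2\theta_2-1}{2\theta_2}+o(\sigma).
\]
The offset equals $-\frac23D(2\theta_2-1)+o(\sigma)$. Lemma~\ref{lem:lin} now yields
\begin{equation}\label{eq:saddle}
\Delta\le-d\,\frac{|i|}m-\frac{D(2\theta_2-1)^2}{3\theta_2}-X_i+o(\sigma).
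\end{equation}

All these windows lie in $[-Hm,Hm]$ for a fixed $H$. By Kolmogorov's inequality, the partial sums of $\xi_l-1$ over this range are uniformly $O_p(\sqrt m)$. Summation by parts gives, simultaneously for all sequences $a$ supported there,
\begin{equation}\label{eq:abel}
\Big|\sum_la_l(\xi_l-1)\Big|\le\TV(a)\,O_p(\sqrt m).
\end{equation}
In particular, $X_i=O_p(\sigma)$ uniformly.

Define the \emph{core} by $|i|/m\le(\log N)^{-1/8}$ and $|2\theta_2-1|\le(\log N)^{-1/8}$. Outside the core, (\ref{eq:saddle}) and the first case show that $\Delta\le-c\sigma(\log N)^{1/4}$ for some $c>0$, with probability tending to one.

In the core, $(\alpha,m_1/m,m_2/m,i/m)\to(1,1,1,0)$. Regard $W_{l-i}$ as a function of the real variable $x=l/m$. Its derivative converges almost everywhere to that of $(1-|x|)_+$, and both derivatives have $L_1$ norm $2$. By Scheff\'e's lemma the convergence holds in $L_1$. Since $\sum W_j\sim m$, the weights of $X_i$ and $X^*$ differ by a sequence with total variation $o(1/m)$. By (\ref{eq:abel}), $X_i=X^*+o_p(\sigma)$ uniformly over the core.

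\emph{Conclusion.} By (\ref{eq:sandwich}), these bounds give $\max_{i\le0}g_{K+i}\le\log\lambda(v)-X^*+o_p(\sigma)$. The reflected argument, with $d_1=d^\circ$, gives $\min_{i\ge0}g_{K+i}\ge\log\lambda(v)-X^*-o_p(\sigma)$. Here $|i|\le3N/\log N$. Both $g_K$ and $\tilde g_K$ are at most this maximum and at least this minimum. So both equal $\log\lambda(v)-X^*+o_p(\sigma)$. Since $N_K/N=1+O_p(N^{-1/2})$, the first claim follows.

By the definition of $\hat d_K$, we have $T_K(\hat d_K,d^\circ)\ge g_K=\log\lambda(v)+O_p(\sigma)$. Hence $(i,d_1)=(0,\hat d_K)$ lies in the core with probability tending to one. There $d_1/d^\circ=(\theta_2/\theta_1)^\rho\to1$. Thus $\hat d_K/d\to1$ in probability, and Slutsky's theorem gives the second claim.
\end{proof}

\subsection*{Lower bounds}

Because $h(v)=1/(v-\varphi(v))$, a local change in the virtual value is a local change in the hazard rate. This lets us reduce the lower bounds to independent tests.

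Consider the following setting, in which everything may depend on $n$. A distribution $F_0$ has a hazard rate $h_0$ that converges to a constant $h_*>0$ uniformly on a compact interval $I$, and $N\equiv n(1-F_0(\min I))\to\infty$. A function $\psi$ is supported in $[-\nu,\nu]$ and satisfies $0\le\psi\le\psi(0)=\omega\to0$ and $\int\psi^2\asymp\omega^2\nu$. The intervals $I_j=[c_j-\nu,c_j+\nu]$, $j=1,\dots,J$, are disjoint subsets of $I$, and $J\nu\to0$.

For $\pi\in\{0,1\}^J$, let $F_\pi$ have virtual value $\varphi_\pi=\varphi_0+\sum_j\pi_j\psi(\cdot-c_j)$ on $I$, and hazard rate $h_0$ elsewhere. On $I_j$ we have $h_\pi=h_0/\{1-\pi_jh_0\psi(\cdot-c_j)\}$. The cumulative hazards differ by $O(J\nu\omega)=o(\omega)$. Therefore, uniformly in $\pi$ and $j$,
\begin{equation}\label{eq:sep}
f_\pi(c_j)/f_0(c_j)=1+h_*\omega\{\pi_j+o(1)\}.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose that $Nh_*^3\int\psi^2\sim\iota\log N$ for a constant $\iota>0$.
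\begin{enumerate}[label=(\alph*)]
\item If $\pi$ is uniformly distributed, any rule recovers $\pi$ from the sample with probability at most $(1-N^{-\iota/8-o(1)})^J$, plus a negligible term.
\item Suppose $\liminf\log J/\log N>\iota/2$. Then the total variation distance between the law of the sample under $\pi=0$ and its average law over the $J$ unit vectors tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditionally on exceeding $\min I$, a value is distributed as $\min(\zeta_0,\dots,\zeta_J)$ with independent $\zeta_j$. For $j\ge1$, the variable $\zeta_j\in I_j\cup\{\infty\}$ has hazard rate $h_\pi$ on $I_j$, and its law $Q_{j,\pi_j}$ depends on $\pi$ only through $\pi_j$. The variable $\zeta_0$ carries the remaining hazard.

The law of $\zeta_0$, the law of the values below $\min I$, and the law of the number of values above $\min I$ do not depend on $\pi$. That number exceeds $R=\lceil N+\sqrt N\log N\rceil$ with negligible probability. Up to a negligible error, the sample can thus be simulated from an observation of $\bigotimes_jQ_{j,\pi_j}^{\otimes R}$. It suffices to treat this product experiment.

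Fix $j$. Let $z=\log(dQ_{j,1}/dQ_{j,0})$ and $\chi=\int z^2dQ_{j,0}$. On $I_j$ we have $z=h_0\psi(\cdot-c_j)+O(\omega^2+\omega\nu)$, and $z(\infty)=O(\omega\nu)$. The density of $Q_{j,0}$ on $I_j$ is $h_*+o(1)$. Hence $\sup|z|=O(\omega)$ and $R\chi\sim\iota\log N$. Using $\int(e^z-1)dQ_{j,0}=0$ and Taylor's formula, we get, for fixed $\tau$,
\begin{equation}\label{eq:mgf}
\int e^{\tau z}dQ_{j,0}=1+\frac{\tau(\tau-1)}2\chi+O(\omega\chi),\qquad\int ze^{z/2}dQ_{j,0}=O(\omega\chi).
\end{equation}

(a) Let $\varrho=\int e^{z/2}dQ_{j,0}$, and let $S$ be the sum of $R$ independent copies of $z$ under the law $\varrho^{-1}e^{z/2}dQ_{j,0}$. By (\ref{eq:mgf}), $\EE|S|=O(R\omega\chi+\sqrt{R\chi})=o(\log N)$. The Bayes error for $\pi_j$ is
\[
\frac12\int\min(dQ_{j,0}^{\otimes R},dQ_{j,1}^{\otimes R})=\frac12\varrho^R\,\EE e^{-|S|/2}\ge\frac12\varrho^Re^{-\EE|S|/2}=N^{-\iota/8-o(1)}.
\]
The prior and the likelihood are products, so the largest probability of recovering $\pi$ is the product of the coordinatewise ones.

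(b) Under $\pi=0$, the likelihood ratios $\mathcal L_j$ of the unit vectors are independent with mean one. For $\tau\in(1,2]$, (\ref{eq:mgf}) gives $\EE\mathcal L_j^\tau=N^{\tau(\tau-1)\iota/2+o(1)}$. By \citet{vbe}, the $\tau$th absolute moment of a sum of independent centered variables is at most twice the sum of their $\tau$th absolute moments. Thus
\[
\EE\Big|\frac1J\sum_j\mathcal L_j-1\Big|^\tau\le4J^{1-\tau}N^{\tau(\tau-1)\iota/2+o(1)},
\]
which tends to zero if $\tau$ is close enough to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Fix $\kappa\in(0,1)$. Let $N=\overline N$, $d=\delta(N)$, $m=(1+1/\beta)\log N/(2d^2)$ and $I=[1,1+2/\log N]$. All distributions below have support $[N/n,\infty)$ and hazard rate $1/(v-\varphi(v))$. The function $\varphi$ is continuous, zero to the left of $I$, constant to the right of $I$, and uniformly $o(1)$. Then $h_*=1$, $n_1=N$, and $n_v\sim N$ on $I$, so $I\subset A_n(F)$.

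The function $\lambda$ is constant on each side of $I$. On $I$,
\[
\log\lambda(v)=\text{const}-\log\Big(1-\frac{\varphi(v)}v\Big)+\int_1^v\Big(h(x)-\frac1x\Big)dx .
\]
For $v,v'\in I$, it follows that
\[
|\log\lambda(v')-\log\lambda(v)|\le(1+o(1))|\varphi(v')-\varphi(v)|+o(|v'-v|),
\]
while $|\log\Lambda(v')-\log\Lambda(v)|\sim|v'-v|$. For large $n$, Assumption~\ref{ass:holder} therefore holds on $A_n(F)$ provided that
\begin{equation}\label{eq:hol}
|\varphi(v')-\varphi(v)|\le\kappa L|v'-v|^\beta\quad\text{on }I.
\end{equation}
By (\ref{eq:ident}), the distribution is regular if $\varphi$ is nondecreasing.

(i) Let $\omega=2\kappa d$, $J=\lfloor1/(\omega\log^2N)\rfloor=N^{\gamma-o(1)}$ and $c_j=1+j\omega\log N$. Put
\[
\varphi_0(v)=\sum_{j=1}^J\min\{\omega,\kappa L(v-c_j)_+^\beta\},\qquad\psi(x)=(\omega-\kappa L|x|^\beta)_+ .
\]
Here $\nu=(2d/L)^{1/\beta}=m/N=O(\omega)$. Each $\varphi_\pi$ is a nondecreasing staircase of total height $J\omega\to0$. Its $j$th step rises just after $c_j$ if $\pi_j=0$, and just before $c_j$ if $\pi_j=1$.

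A single step satisfies (\ref{eq:hol}). If $p\ge2$ steps vary between $v$ and $v'$, then $|v'-v|\ge(p-1)\omega\log N-2\nu\ge p\omega(\log N)/3$. The increment of $\varphi_\pi$ is at most $p\omega$, so (\ref{eq:hol}) holds again. Thus $F_\pi\in\mathcal F_n(\beta,L)$. Moreover,
\[
N\int\psi^2=N\cdot2\nu\omega^2\cdot\frac{2\gamma\beta}{\beta+1}=8\kappa^2\gamma\log N .
\]
Since $JN^{-\kappa^2\gamma-o(1)}\to\infty$, Lemma~\ref{lem:test}(a) shows that the probability of recovering $\pi$ tends to zero. If $\ell_n(\check f)\le\kappa^2$, however, then by (\ref{eq:sep}) the comparison of $\check f(c_j)/f_0(c_j)$ with $1+\omega/2$ recovers every $\pi_j$. Choosing $\kappa^2>1-\varepsilon$ proves the first claim. The claim about expectations follows from this and Theorem~\ref{thm:upper}.

(ii) The first limit follows from Lemma~\ref{lem:dev}. For the second, use the construction in (i) with $J=1$, and rescale the values so that $c_1$ becomes $v$. Rescaling changes neither the class nor the loss. By Lemma~\ref{lem:test}(a), one of the two distributions has $\PP(\ell_n(\check f,v)>\kappa^2)\ge N^{-\kappa^2\gamma-o(1)}$. Under both, $n_v\sim N$.

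(iii) Let $\mu=(2^{1/\beta}/\beta)^\gamma$, $\omega=2\kappa\mu d$ and $\psi(x)=(\omega-2\kappa L|x|^\beta)_+$. Then $\nu=(\mu/2)^{1/\beta}m/N$. Take $J=\lfloor1/(\nu\log^2N)\rfloor=N^{\gamma/\beta-o(1)}$, $c_j=1+j\nu\log N$ and $\varphi_0=-\frac12\sum_j\psi(\cdot-c_j)$.

Each $\varphi_\pi$ consists of bumps $\pm\psi/2$, and a single bump satisfies (\ref{eq:hol}). Points in different bumps are at least $\nu(\log N-2)$ apart, and their virtual values differ by at most $\omega=2\kappa L\nu^\beta$. So (\ref{eq:hol}) holds. Now
\[
N\int\psi^2=8\kappa^2\gamma\,\mu^{1/\gamma}2^{-1/\beta}\log N=8\kappa^2(\gamma/\beta)\log N .
\]
As in (i), the worst-case probability that $\ell_n(\check f)>\kappa^2\mu$ tends to one. Let $\kappa\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(i) Divide $[a,b]$ into finitely many short intervals. On each, let $L$ slightly exceed the maximum of $\varphi'$. By (\ref{eq:ident}), $F$ is $(1,L)$-smooth on that interval if $\eta$ is small. Apply Theorem~\ref{thm:upper} with the interval as $A_n(F)$, and note that
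\[
f(v)\delta(n_v)\sim\frac{f(v)}2\Big(\frac{4L}{1-F(v)}\Big)^{1/3}r_n .
\]
Since $\varphi'$ is continuous, refining the division proves the claim.

(ii) Let $\check f_n$ be stable. We may assume $\overline C>0$. Fix $\kappa\in(0,1)$ and $v_0\in(a,b)$ with $s=\varphi'(v_0)>0$. Take $F_0=F$, $I=[v_0,v_0+2/\log n]$, $h_*=h(v_0)$ and $N=n_{v_0}$. Define $\omega$ by $h_*\omega=\kappa(2s\log n/N)^{1/3}$, and let
\[
\psi(x)=\Big(\omega-\frac{\kappa^2s}{1-\kappa}(-x)_+-\kappa sx_+\Big)_+,\qquad c_j=v_0+j\omega\log n,\qquad J=\Big\lfloor\frac1{\omega\log^2n}\Big\rfloor .
\]
For large $n$ we have $\varphi'\ge\kappa s$ on $I$, so the $J$ distributions with a single bump are regular. Their virtual values have bounded Lipschitz constants on $[a,b]$ and converge uniformly to $\varphi$. By (\ref{eq:sep}), the $j$th density exceeds $f$ at $c_j$ by $(\kappa2^{-1/3}C(v_0)+o(1))r_n$. Stability, applied along the least favorable sequence of indices $j$, shows that the event
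\[
\sup_{[a,b]}|\check f_n-f|\ge\kappa^22^{-1/3}C(v_0)\,r_n
\]
has probability tending to one under these distributions, uniformly in $j$.

We have $\int\psi^2=\omega^3/(3\kappa^2s)$, so $\iota=2\kappa/3$, while $\log J/\log N\to1/3$. By Lemma~\ref{lem:test}(b), the event also has probability tending to one under $F$. Let $\kappa\uparrow1$ and $C(v_0)\to\overline C$, and note that $2^{-1/3}=4^{1/3}/2$.

It remains to show that $\hat f_n$ is stable. Take sequences as in the definition, and drop the superscript $(n)$. On $[a,b]$, the functions $\lambda$ have bounded Lipschitz constants, $f$ and $1-F$ are bounded away from zero, and $\Lambda_n/\Lambda=1+O_p(n^{-1/2})$ uniformly. Let $t=v_n+n^{-1/3}$. The max--min formula for the slope of a convex minorant and the convexity of $\Lambda$ give, almost surely,
\[
\hat\lambda_n(v_n)\le\sup_{a\le x\le v_n}\frac{\Lambda_n(t)-\Lambda_n(x)}{t-x}
\le\lambda(t)\{1+O_p(n^{-1/2})\}\sup_{a\le x\le v_n}\frac{F_n(t)-F_n(x)}{F(t)-F(x)} .
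\]
Here we used $\Lambda_n(t)-\Lambda_n(x)=\Lambda_n(t)\Lambda_n(x)\{F_n(t)-F_n(x)\}$ and the same identity for $\Lambda$. The last ratio is a martingale in $x$ with mean one, and its variance at $x=v_n$ is $O(n^{-2/3})$. Doob's inequality gives $\hat\lambda_n(v_n)\le\lambda(v_n)+O_p(n^{-1/3})$. Fixing the left endpoint at $v_n-n^{-1/3}$ and minimizing over the right endpoint gives the matching lower bound. Hence $\hat f_n(v_n)-f(v_n)=O_p(n^{-1/3})=o_p(r_n)$.
\end{proof}

\end{document}
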